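# The Limits of Flat-rate Pricing in Congested WiFi Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duan, Huang and Shou proved that a flat fee earns more than a usage-based price in an uncongested WiFi market, and observed numerically that congestion erodes this advantage. We determine how far their theorem extends. As in their model, a user has utility $\theta\ln(1+kd)$ for usage $d\in[0,1]$, and each subscriber bears a congestion cost proportional to the total load.

Let $k^*\approx3.92$ solve $(1+k)\ln(1+k)=2k$. If $k\le k^*$ and the distribution of $\theta$ is regular, a flat fee is optimal among all deterministic tariffs at every congestion level. If $k>k^*$, its worst-case loss over regular distributions is exactly a factor $0.6476\ldots\cdot k/\ln^2(1+k)$. We also find the exact factor for arbitrary bounded distributions. Choosing the better of the two schemes still loses a worst-case factor $\ln k-2\ln\ln k+O(1)$ as $k\to\infty$.

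We then let the provider split the band into $m$ networks, with congestion inversely proportional to bandwidth. For regular distributions this multiplies the optimal revenue by at most $2-2^{1-m}$, which is tight as $k\to\infty$. Finally, with uniform types, two identical providers who may post any tariff have an equilibrium with a common flat fee if and only if $k\le k^*$.

## 1 Introduction

Public WiFi is usually sold either for a flat fee or by the minute. Duan, Huang and Shou [1] compared the two schemes for a local monopolist facing uniformly distributed user types. Their Theorem 1 says that without congestion the flat fee earns more, for every value of the demand elasticity parameter $k$.

A flat fee invites every subscriber to consume the maximum, so congestion is the natural threat to this theorem. Section 4.1 of [1] adds a congestion cost and treats the comparison numerically. It reports that the flat fee eventually loses its advantage, with no condition on $k$. This raises our first question: *When does the flat fee survive congestion, and how much can it lose otherwise?*

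The conclusion of [1] also suggests that congestion may segment a market, with one network serving high types and another serving low types. This raises our second question: *How much revenue can richer tariffs and segmentation add?*

Our main results are as follows. A distribution is *regular* if its revenue curve is concave, as it is for the uniform distribution.

- *A threshold that does not depend on congestion (Section 3).* For regular distributions and $k\le k^*\approx3.92$, no deterministic tariff beats the flat fee at any congestion level. This includes the value $k=1$ used in the later sections of [1]. For $k>k^*$ we find the exact worst-case loss, and a usage-based price with uniform types approaches it. We also find the exact loss without regularity.
- *Both schemes can fail together (Section 4).* For $k\ge7$, we determine the worst-case loss of the better scheme to within an additive 2. It is $\ln k-2\ln\ln k+O(1)$.
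- *Segmentation less than doubles revenue (Section 5).* For regular distributions, $m$ networks that divide the band earn at most $2-2^{1-m}$ times the revenue of one optimally priced network. No smaller constant works for all $k$.
- *The same threshold governs competition (Section 6).* In a symmetric duopoly with uniform types and unrestricted tariffs, a common flat fee can be an equilibrium exactly when $k\le k^*$.

### 1.1 Related Work

Earlier work falls into three groups. The first compares simple access prices. Shakkottai et al. [2] showed that flat fees lose little when users run the same elastic application. MacKie-Mason and Varian [3] and Essegaier et al. [4] studied access and usage charges under limited capacity. Closest in spirit, Cachon and Feldman [5] showed in a queueing model that subscriptions can beat per-use fees even when congestion is costly. Wang et al. [6] reached the opposite ranking in a model where congestion reduces achievable demand. We compare the flat fee with all deterministic tariffs and obtain exact worst-case factors.

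The second group is the theory of screening. Lemmas 1 and 2 adapt the standard arguments of Mussa and Rosen [7], Myerson [8], and Bulow and Roberts [9]. Without congestion, the optimality of a flat fee is the no-haggling theorem of Riley and Zeckhauser [10]. Our extremal revenue curve in Theorem 2 plays the role that the equal-revenue distribution plays in, for example, [11].

The third group studies several congested networks. In Paris Metro Pricing [12]–[14], separate classes sort users by their sensitivity to congestion. Our users are equally sensitive, and the gain comes from separating light from heavy users. Club theory knows that such separation can help [15], and it is also well known that congestion softens price competition [16]. To our knowledge, the threshold and the tight factors proved here are new.

### 1.2 Taxonomy

- *Users.* A unit mass of users is indexed by $t\in(0,1]$. The type $\theta(t)\ge0$ is bounded, nonincreasing, left-continuous and not identically zero. *Uniform types* means $\theta(t)=1-t$.
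- *Revenue curve.* This is $R(q)=q\theta(q)$, with $R(0)=0$. The distribution is *regular* if $R$ is concave. We then call $\varphi=R'$ the *virtual value*.
- *Utility.* For a common $k>0$, we write $u(d)=\ln(1+kd)$, $\ell=u(1)$ and $x(d)=u(d)/\ell$.
- *Tariff.* This is any menu of usage levels $d\in(0,1]$ with real payments. There are no lotteries. A *flat fee* offers only $d=1$. A *usage-based price* $p$ offers each $d$ for the payment $pd$.

## 2 General Tariffs for Congested WiFi

In Stage I, the provider divides the band into at most $m$ networks, with shares $b_j>0$ summing to one, and posts a tariff on each. In Stage II, each user picks at most one network and one usage level.

### 2.1 Stage II: Users' Network and Usage Choices

Let $n_j$ be the mass of subscribers of network $j$, and $D_j$ their total usage. A nonsubscriber has usage and payoff zero. A subscriber of network $j$ has payoff

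$$\theta u(d)-\text{payment}-cD_j/b_j ,\qquad c>0 .$$

For $m=1$ this is the congestion model of [1]. Coverage and population scale out of all revenue ratios, and our $c$ is their $cN_i$. For $m>1$ we have added the assumption that the congestion coefficient is inversely proportional to bandwidth.

An *outcome* is a measurable assignment in which each user chooses optimally given the loads. Ties are resolved in the provider's favor. Let $\Pi_m$ be the supremum of revenue over all shares, tariffs and outcomes. Let $F$ and $U$ be the corresponding suprema for a flat fee and for a usage-based price on the undivided band.

### 2.2 Stage I: The Provider's Revenue

A subscriber's *gross payment* is the payment plus the congestion cost. Revenue equals total gross payments minus $c\sum_jn_jD_j/b_j$. Two applications of Cauchy–Schwarz give

$$\sum_j\frac{n_jD_j}{b_j}\ \ge\ \Big(\sum_j\sqrt{n_jD_j}\Big)^2\ \ge\ Z^2,\qquad Z:=\int_0^1\sqrt{d(t)}\,dt. \tag{1}$$

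The first inequality is tight when $b_j$ is proportional to $\sqrt{n_jD_j}$.

For a usage profile $d(\cdot)$, let $q(s)$ be the mass of users with usage above $s$, and define

$$\Gamma=\int_0^1R(q(s))\,u'(s)\,ds .$$

**Lemma 1.** *In every outcome, total gross payments are at most $\Gamma$. Conversely, any nonincreasing profile, with any partition of its subscribers into networks, arises in an outcome with revenue $\Gamma-c(\sum_j\sqrt{n_jD_j})^2$.*

**Lemma 2.** *Let the distribution be regular. Then $\Gamma=\int\varphi\,u(d)\,dt$ in every outcome. Moreover, every measurable profile with subscriber mass $n$ and load $D$ satisfies $\Pi_1\ge\int\varphi\,u(d)\,dt-cnD$.*

**Lemma 3.** *For all $q,d\in(0,1]$, with $\theta=\theta(q)$,*

$$U\ \ge\ \theta u'(d)\,\min\Big\{qd,\ \frac{\theta\,(u(d)-du'(d))}{c}\Big\}.$$

Appendix A contains the three proofs.

The flat fee $\ell\theta(q)-cq$ attracts the top mass $q$ of users. Together with Lemma 1, this gives

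$$F=\sup_{q}\{\ell R(q)-cq^2\}>0. \tag{2}$$

For uniform types, $F=\ell^2/(4(\ell+c))$, in agreement with [1]. Since $R(q)\le\lambda R(q/\lambda)$ for $\lambda\ge1$, equation (2) implies

$$\ell R(q)-cq^2/\lambda\ \le\ \max\{1,\lambda\}\,F\qquad\text{for all }q\text{ and all }\lambda>0. \tag{3}$$

## 3 When Flat-rate Pricing Outperforms Every Tariff

### 3.1 Regular Distributions

By (1), congestion is governed by the square root of usage. We therefore compare $x(d)$ with $\sqrt d$, and define

$$\rho(k)=\max_{0<d\le1}\frac{x(d)^2}{d}.$$

Let $\psi(z)=\ln^2(1+z)/z$, so that $x(d)^2/d=\psi(kd)/\psi(k)$. The derivative $\psi'(z)$ has the sign of $2z-(1+z)\ln(1+z)$. This function is strictly concave, vanishes at zero with slope one, and has a single positive root $k^*=3.9215\ldots$. Hence

$$\rho(k)=\begin{cases}1,&k\le k^*,\\[2pt] \psi(k^*)\,k/\ln^2(1+k)>1,&k>k^*,\end{cases}\qquad \psi(k^*)=0.6476\ldots$$

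Take any outcome for a regular distribution, and put

$$X=\int_0^1 x(d(t))\,dt=\int_0^1q(s)\,x'(s)\,ds .$$

Jensen's inequality gives $\Gamma\le\ell R(X)$, and the definition of $\rho$ gives $X^2\le\rho Z^2$. By Lemma 1 and (1), revenue is at most $\ell R(X)-cX^2/\rho$. By (3), this is at most $\rho F$. We have proved part (a) of the following theorem.

**Theorem 1.**

*(a) For every regular distribution and all $k$, $c$ and $m$, we have $\Pi_m\le\rho(k)F$. In particular, a flat fee is optimal whenever $k\le k^*$.*

*(b) For $k>k^*$ and uniform types,*

$$\frac UF\ \ge\ \rho(k)\Big(1+\frac{k}{(1+k^*)c}\Big)^{-2}.$$

*Thus $U/F\to\rho(k)$ as $c\to\infty$, and the factor in (a) is exact.*

*(c) For $k>k^*$ and uniform types, $\Pi_1>F$ for every $c>0$.*

Parts (b) and (c) are proved in Appendix B.

In the setting of [1], the congestion level therefore plays no part in whether the flat fee is optimal. Up to $k^*$, no amount of congestion lets another tariff overtake it. Above $k^*$, any positive amount does. The worst-case loss is about $1.13$ at $k=10$ and $3.04$ at $k=100$.

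The reason is that a light user creates little congestion but suffers all of it. Spreading a given load over more subscribers pays only when utility is sufficiently concave.

### 3.2 Impact of Irregular Distributions

Without regularity, the provider can combine a capped plan for a large group with an expensive full plan for a small group. This is the worst that can happen to the flat fee.

**Theorem 2.** *Fix any $k$, $c$ and $m$. The supremum of $\Pi_m/F$ over all bounded type distributions is*

$$\bar\rho(k)=\max_{0<d\le1}\Big\{1-x(d)+\frac{x(d)^2}{d}\Big\}.$$

*It is approached with two types, one network and two plans.*

The proof is in Appendix C. Since $x(d)>d$ on $(0,1)$, we have $\bar\rho(k)>1$ for every $k$, so Theorem 1(a) needs its regularity assumption. The extra loss is limited, because $\rho\le\bar\rho\le\rho+1$. For example, $\bar\rho(1)\approx1.104$. At $k=1$ a flat fee thus earns over 90% of the optimum for every bounded distribution and congestion level.

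## 4 The Better of Flat-rate and Usage-based Pricing

A provider with large $k$ might use a flat fee under light congestion and switch to a usage-based price under heavy congestion. This reduces the worst-case loss from nearly linear in $k$ to logarithmic.

**Theorem 3.** *Let $k\ge7$ and $L=\ell-2\ln\ell$. For every bounded distribution and all $c$ and $m$,*

$$\Pi_m\le(L+2)\max\{F,U\}.$$

*With $\theta\equiv1$ and $c=\ell^2/4$, we have $\Pi_1\ge L\max\{F,U\}$. With uniform types and $c=\ell^2$, we have $\Pi_1\ge\frac12(L-1)\max\{F,U\}$.*

The proof is in Appendix D. In both examples, full usage creates too much congestion, while a per-minute price collects only a small part of each user's value. A single capped plan avoids both problems.

## 5 Impact of Splitting the Band

By Theorem 1(a), splitting the band gains nothing for regular distributions when $k\le k^*$. For larger $k$, it can shield many light users from the load of a few heavy users. The gain is nevertheless bounded independently of $k$.

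**Theorem 4.** *For every regular distribution and all $k$, $c$ and $m$,*

$$\Pi_m\le\big(2-2^{1-m}\big)\,\Pi_1 .$$

*For each $m$, there is a sequence of regular instances with $k\to\infty$ along which $\Pi_m/\Pi_1\to2-2^{1-m}$.*

The proof is in Appendix E. Its main step merges all networks into the lightest one and halves the utility of the users who move. With logarithmic utility, this roughly replaces their scaled usage $kd$ by its square root, which is enough to protect the light users. The matching examples require extremely large $k$.

The upper bound also covers competing providers with equal coverage. Networks with congestion coefficients $c_j$ form a split of one band with $1/c=\sum_j1/c_j$. For regular distributions, the two-provider segmentation suggested in [1] thus earns at most $3/2$ times the optimal revenue of the pooled network.

## 6 Impact of Duopoly Competition

Consider two providers with equal coverage, each with congestion coefficient $c>0$. They post arbitrary tariffs simultaneously. Their tariffs, together with an outcome, form an *equilibrium* if neither provider can earn more in any outcome that follows a change of its own tariff.

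**Theorem 5.** *With uniform types, an equilibrium in which both providers post the same flat fee $P\ge0$ exists if and only if $k\le k^*$. In that case $P=c\ell/(\ell+2c)$ gives such an equilibrium, and both revenues are positive.*

The proof is in Appendix F. The conclusion of [1] anticipated that congestion would restore positive profits and divide users by type. For $k\le k^*$, Theorem 5 confirms that profits can be positive and shows that no division by type is needed. For $k>k^*$, adding a capped plan upsets every common flat fee that attracts users. We make no claim about other equilibria.

## 7 Conclusion

For regular distributions, the flat-rate theorem of [1] extends to every congestion level and every deterministic tariff exactly when $k\le k^*$. Beyond this point, we found tight limits on the loss of the flat fee, the loss of the better of the two schemes, and the gain from splitting the band.

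Three questions remain open. The first is whether Theorem 4 holds without regularity. The second is the exact worst case of $U/F$ for irregular distributions, which Theorem 2 bounds from above. The third is whether the duopoly has a pure equilibrium when $k>k^*$.

## Appendix A: Proofs of Lemmas 1–3

### A.1 Lemma 1

Set $\theta(0)=\theta(0+)$ and $H(d)=\int_0^d\theta(q(s))u'(s)\,ds$. By Fubini's theorem, $\int H(d(t))\,dt=\Gamma$.

Fix an outcome, and let $V(\tau)$ be the supremum of the payoffs available to type $\tau$ at its loads. The function $V$ is convex, nondecreasing and nonnegative. Each user's $u(d)$ is a subgradient of $V$ at that user's type.

Suppose $q(s)>0$ and $\tau>\theta(q(s))$. By left-continuity, the users with type at least $\tau$ have mass less than $q(s)$. So some user with type below $\tau$ has usage above $s$, and $V'(\tau)\ge u(s)$ wherever the derivative exists.

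Almost every user has $q(s)>0$ for all $s$ below his or her usage $d$. For such a user and almost every $\tau$,

$$V'(\tau)\ge\int_0^d\mathbf 1\{\theta(q(s))<\tau\}\,u'(s)\,ds .$$

Integrating over $\tau\in[0,\theta]$ gives $V(\theta)\ge\theta u(d)-H(d)$. The user's gross payment is therefore at most $H(d)$, which proves the first claim.

Now let $d(\cdot)$ be nonincreasing. Then $\theta(q(s))\le\theta(t)$ for $s<d(t)$, and $\theta(q(s))\ge\theta(t)$ for $s\ge d(t)$. Hence $d(t)$ maximizes $\theta(t)u(d)-H(d)$ over $[0,1]$. Choose $b_j$ proportional to $\sqrt{n_jD_j}$, and charge $H(d)-cD_j/b_j$ on network $j$. This supports the prescribed outcome with the stated revenue. ∎

### A.2 Lemma 2

Since $\varphi$ is nonincreasing, $\int_{\{d>s\}}\varphi\le R(q(s))$ for any profile. In an outcome, a strictly higher type uses weakly more. The set $\{d>s\}$ then differs from $(0,q(s)]$ only within one class of equal types, on which $\varphi$ is constant. So equality holds in an outcome.

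Integrating against $u'(s)\,ds$ shows that $\int\varphi\,u(d)\le\Gamma$ for any profile, with equality in an outcome. Sorting a profile into nonincreasing order preserves $\Gamma$, $n$ and $D$. Lemma 1 now gives the second claim. ∎

### A.3 Lemma 3

Assume $\theta>0$ and post $p=\theta u'(d)$. Let $v(t)=\max_{d'\in[0,1]}\{\theta(t)u(d')-pd'\}$, and let $D(t)$ be the total demand of the users in $(0,t]$. Then $v$ is nonincreasing, while $D$ is continuous and nondecreasing. Thus there is an outcome in which the top mass $n=\sup\{t:v(t)>cD(t)\}$ subscribes. Its revenue is $pD(n)$.

User $q$ demands $d$. If $n\ge q$, then $D(n)\ge qd$. If $n<q$, then $cD(n)\ge v(q)=\theta(u(d)-du'(d))$. ∎

## Appendix B: Proof of Theorem 1(b) and (c)

For (b), take $d=k^*/k$, so that $du'(d)=u(d)/2$. Put

$$A=\frac{u(d)}{2cd}=\frac{k}{(1+k^*)c},\qquad q=\frac A{1+A}.$$

Then $\theta(q)=1/(1+A)$, and the two terms of the minimum in Lemma 3 are equal. Hence

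$$U\ge\frac{u(d)^2}{4cd(1+A)^2}=\frac{\rho\ell^2}{4c(1+A)^2}.$$

Since $F\le\ell^2/(4c)$, the inequality follows. Part (a) then gives the limit.

For (c), the best flat fee serves the mass $n=\ell/(2(\ell+c))$, and $\ell\varphi(n)=2cn$. Since $k>k^*$, we have $x'(1)=k/((1+k)\ell)<1/2$. So some $d\in(0,1)$ satisfies

$$2x(d)>1+d. \tag{4}$$

Keep the existing subscribers, and give usage $d$ to the users in $(n,n+\varepsilon]$. By Lemma 2,

$$\Pi_1\ge F+\varepsilon cn\big(2x(d)-1-d\big)-O(\varepsilon^2).$$

This exceeds $F$ for small $\varepsilon$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Upper Bound

Let $q_0=\sqrt{F/c}$. By (2), $\ell R(q)\le F+cq^2$. For $q\ge q_0$ we also have $\ell R(q)\le(q/q_0)\ell R(q_0)\le2Fq/q_0$. Therefore

$$\ell R(q)\le F\,h(q/q_0),\qquad h(a)=\begin{cases}1+a^2,&0\le a\le1,\\2a,&a\ge1.\end{cases}$$

The function $h$ is convex.

Take an outcome with $Z>0$, as revenue is zero otherwise. Give user $t$ the probability weight $\sqrt{d(t)}\,dt/Z$, and let $\mathbb E$ denote expectation over the resulting random usage $d$. Put $a=Z/(q_0\sqrt d)$. Then

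$$q(s)/q_0=\mathbb E\big[a\,\mathbf 1\{s<d\}\big],\qquad cZ^2=Fa^2d .$$

Apply Jensen's inequality to $h$ for each $s$, and integrate against $x'(s)\,ds$. With Lemma 1 and (1), this gives

$$\frac{\text{revenue}}F\le\mathbb E\big[1-x(d)+x(d)h(a)-a^2d\big].$$

Fix $d$. On $0\le a\le1$ the bracket equals $1+a^2(x(d)-d)$, which is largest at $a=1$. On $a\ge1$ it is at most $1-x(d)+x(d)^2/d$, because $2ax-a^2d\le x^2/d$. So revenue is at most $\bar\rho F$.

### C.2 Lower Bound

Let $d$ attain $\bar\rho$, and write $x=x(d)$ and $a=x/d>1$. Set $q_0=1/a$ and $F_0=cq_0^2$. For $0<\varepsilon<q_0/2$, define

$$\ell\theta(t)=\begin{cases}F_0/\varepsilon,&t\le\varepsilon,\\2cq_0,&t>\varepsilon.\end{cases}$$

Equation (2) gives $F\le F_0$. Give usage $1$ to the high types and usage $d$ to all others. By Lemma 1, one network earns

$$(1-x)F_0+2cq_0x-c\big(d+\varepsilon(1-d)\big).$$

Since $c=a^2F_0$, this tends to $(1-x+2ax-a^2d)F_0=\bar\rho F_0$ as $\varepsilon\to0$. ∎

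## Appendix D: Proof of Theorem 3

### D.1 Upper Bound

Let $Z(s)=\int_0^sq(r)\,dr/(2\sqrt r)$. Then $Z(1)=Z$ and $Z(s)\ge q(s)\sqrt s$. Hence

$$Z^2=\int_0^1\frac{Z(s)q(s)}{\sqrt s}\,ds\ge\int_0^1q(s)^2\,ds .$$

Using Lemma 1 and (1), and substituting $y=u(s)$, we get

$$\Pi_m\le\int_0^\ell g(y)\,dy,\qquad g(y)=\sup_q\{R(q)-cq^2e^y/k\}.$$

Note that $0<L<\ell$. We bound $g$ in terms of $F$ above $L$, and in terms of $U$ below $L$.

Apply (3) with $\lambda=ke^{-y}/\ell$. Since $k/\ell^2\le e^L$, we obtain $g(y)\le F\max\{1/\ell,e^{L-y}\}$. Thus

$$\int_L^\ell g\le F\Big(1+\frac{\ln\ell-1}{\ell}\Big)\le1.2\,F. \tag{5}$$

Next fix $q$ with $R(q)>0$, and put $b=cq/(k\theta(q))$. The expression defining $g(y)$ equals $G:=R(q)(1-be^y)$. For $z\ge6$ we have $\ln(1+z)-z/(1+z)\ge1$. Lemma 3 with $d=z/k$ therefore gives

$$U\ge R(q)\,\frac{\min\{z,1/b\}}{1+z}\qquad(6\le z\le k).$$

There are three cases.

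- If $b\le1/k$, take $z=k$. Then $G\le R(q)\le(1+1/k)U$.
- If $1/k<b\le1/6$, take $z=1/b$. Then $G\le(1+b)(1-b)U\le U$.
- If $b>1/6$, take $z=6$. Then $R(q)\le7bU$, so $G\le7U\max\{0,b(1-be^y)\}\le\frac74e^{-y}U$.

Hence $g(y)\le U\max\{1+1/k,\frac74e^{-y}\}$, and

$$\int_0^Lg\le U\Big(L+\frac Lk+\frac34-\ln\frac74\Big)\le(L+0.5)\,U. \tag{6}$$

Here we used $L/k\le(\ln8)/7<0.3$. Adding (5) and (6) proves the bound.

### D.2 Lower Bounds

Under a usage-based price, a subscriber pays $pd\le\theta du'(d)\le\theta$. So $U\le\int\theta$. Also, $u(d)\ge\ell+\ln d$ for $d\le1$, and $\ell>2$.

Let $\theta\equiv1$ and $c=\ell^2/4$. Then $F\le1$ and $U\le1$. Giving everyone usage $4/\ell^2$ earns $u(4/\ell^2)-1\ge L+\ln4-1\ge L$.

Let types be uniform and $c=\ell^2$. Then $F\le1/4$ and $U\le1/2$. Giving the top half usage $1/\ell^2$ earns $(u(1/\ell^2)-1)/4\ge(L-1)/4$. ∎

## Appendix E: Proof of Theorem 4

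Write $z=kd$ and $E_j=kD_j$. By Lemmas 1 and 2 and inequality (1), the revenue of an outcome is at most

$$W=\int\varphi\ln(1+z)\,dt-\frac ck\Big(\sum_j\sqrt{n_jE_j}\Big)^2 .$$

By Theorem 1(a), we may assume $k>1$. We bound $W$ for every measurable profile and partition.

### E.1 Removing Very Light Users

We first arrange, without lowering $W$, that every subscriber has $z\ge1$.

Fix a network. Its subscribers with $z<1$ have mass $a$ and total $z$-usage $w\le a$. Its other subscribers have mass $A$ and total $z$-usage $B\ge A$. Let $\xi$ be the integral of $\ln(1+z)/\ln2$ over the first group. Since $\psi$ increases on $(0,1]$, we have $\ln(1+z)\le\sqrt z\,\ln2$ there. Cauchy–Schwarz gives $\xi\le\sqrt{aw}\le a$.

Within the first group, give $z=1$ to the mass $\xi$ with the highest virtual values, and drop the rest. The integral of $\ln(1+z)$ is unchanged and has moved to higher virtual values. So the first term of $W$ does not fall.

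Since $(a-w)(B-A)\ge0$,

$$\xi(A+B)\le\tfrac12(a+w)(A+B)\le aB+wA .$$

Together with $\xi^2\le aw$, this gives $(\xi+A)(\xi+B)\le(a+A)(w+B)$. So the product $n_jE_j$ does not rise.

### E.2 Merging Networks

Discard empty networks, which only lowers the claimed factor. Put $Z_j=\sqrt{n_jE_j}$ and $r_j=\sqrt{E_j/n_j}$, and order the networks so that $1\le r_1\le\dots\le r_m$. Let $S_j$ be the integral of $\varphi\ln(1+z)$ over networks $j,\dots,m$, and set

$$Y_j=\sum_{i\ge j}Z_i,\qquad W_j=S_j-\frac ckY_j^2 .$$

Thus $W_1=W$ and $W_{m+1}=0$.

For each $j$, form a single-network profile as follows.

- Drop the users of networks $i<j$.
- Keep the usage of the users of network $j$.
- Give each user of a network $i>j$ the usage $z'=\sqrt{1+z}-1$, which halves $\ln(1+z)$.

In this profile the integral of $\varphi\,u(d)$ is $S_j-S_{j+1}/2$.

Let $n'$ and $E'$ be the mass and the new total $z$-usage of the third group. In the next display, all integrals run over that group. Using $z\ge1$ and $\int\sqrt z\le Y_{j+1}$, we obtain

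$$\begin{aligned}
n'E'&\le\tfrac14(n'+E')^2=\tfrac14\Big(\int\sqrt{1+z}\Big)^2\le\tfrac12Y_{j+1}^2,\\
n_jE'&\le Z_j\int\sqrt z\le Z_jY_{j+1},\\
E_jn'&=Z_j\sum_{i>j}\frac{r_j}{r_i}Z_i\le Z_jY_{j+1}.
\end{aligned}$$

Adding these to $n_jE_j=Z_j^2$ gives

$$(n_j+n')(E_j+E')\le Y_j^2-\tfrac12Y_{j+1}^2 .$$

Lemma 2 now yields $\Pi_1\ge W_j-W_{j+1}/2$. Multiply by $2^{1-j}$ and sum over $j$. The sum telescopes to $(2-2^{1-m})\Pi_1\ge W$.

### E.3 Tightness

Fix $m$ and let $K\to\infty$. Put

$$a_j=K^j,\qquad\delta_j=2^{j-1}/a_j,\qquad c=k=e^{2a_m}.$$

For $j=1,\dots,m$, group $j$ has mass $e^{-a_j}$ and virtual value $\delta_je^{a_j}$. All other users have virtual value zero. The groups' virtual values increase with $j$. Place the groups in the order $m,\dots,1$ at the start of $(0,1]$, and set $\theta(t)=t^{-1}\int_0^t\varphi$. This is a bounded regular distribution.

Give group $j$ its own network and the usage $z_j=(e^{a_j}/a_j)^2\le k$. This profile is nonincreasing in $t$, and $\sqrt{n_jE_j}=1/a_j$. By Lemmas 1 and 2,

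$$\Pi_m\ge\sum_j2\delta_j(a_j-\ln a_j)-\Big(\sum_j\frac1{a_j}\Big)^2=2^{m+1}-2-o(1).$$

Now take any single-network outcome with subscriber mass $n=e^{-\alpha}>0$ and total $z$-usage $E$. Put $C=nE$. The served fraction $f_j$ of group $j$ is at most $\min\{1,e^{a_j-\alpha}\}$. If $f_j>0$, Jensen's inequality bounds the group's contribution to $\int\varphi\ln(1+z)$ by

$$\delta_jf_j\ln\Big(1+\frac{Ce^{\alpha+a_j}}{f_j}\Big)\le\delta_jf_j(\alpha+a_j)+\delta_j\big(\ln(1+C)+1\big).$$

Since $\sum_j\delta_j\to0$, the congestion cost $C$ absorbs the terms $\delta_j\ln(1+C)$. Therefore

$$\Pi_1\le o(1)+\sup_{\alpha\ge0}\sum_j2^{j-1}T_j(\alpha),\qquad T_j(\alpha)=\Big(1+\frac\alpha{a_j}\Big)\min\{1,e^{a_j-\alpha}\}.$$

The function $T_j$ rises to $2$ at $\alpha=a_j$ and then falls. Given $\alpha$, let $i$ be the least index with $\alpha<2a_i$. Then:

- $T_j\le3e^{-K}$ for $j<i$, and for all $j$ if no such $i$ exists;
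- $T_i\le2$;
- $T_j\le1+2/K$ for $j>i$.

Uniformly in $\alpha$, the sum is at most $2^i+\sum_{j>i}2^{j-1}+o(1)=2^m+o(1)$. Hence $\Pi_m/\Pi_1\ge2-2^{1-m}-o(1)$. ∎

## Appendix F: Proof of Theorem 5

At a common fee $P\in[0,\ell)$, each provider serves the mass $n=(\ell-P)/(2\ell+c)$. This follows from the marginal user's condition $P+cn=\ell(1-2n)$.

### F.1 The Case $k\le k^*$

Let provider 2 post $P=c\ell/(\ell+2c)$, and let provider 1 post any tariff. Fix an outcome. Let $n_2$ be provider 2's subscriber mass. Let $X$ be the integral of $x(d)$ over provider 1's subscribers, and $G_1$ their total gross payment. Put

$$r=P+cn_2,\qquad w=\ell(1-X-n_2).$$

Consider a subscriber of provider 1 with $x=x(d)$. This user could leave the market or switch providers, so the gross payment is at most both $\ell\theta x$ and $r-\ell\theta(1-x)$. Averaging these bounds with weights $1-x$ and $x$ gives the bound $rx$. Hence $G_1\le rX$.

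Lemma 1 and Jensen's inequality, applied to both networks together, give

$$G_1+rn_2\le\ell R(X+n_2)=w(X+n_2).$$

So $G_1\le wX$ if $w\le r$. In all cases,

$$G_1\le X\min\{r,w\}\le X\,\frac{\ell r+cw}{\ell+c}=X\,\frac{\ell(P+c-cX)}{\ell+c}.$$

Since $\rho=1$, we have $x(d)\le\sqrt d$, and Cauchy–Schwarz gives $n_1D_1\ge X^2$. Provider 1's revenue is thus at most

$$f(X)=\frac{\ell X(P+c-cX)}{\ell+c}-cX^2 .$$

This quadratic is maximized at

$$X=\frac{\ell(P+c)}{2c(2\ell+c)}=\frac{\ell(\ell+c)}{(\ell+2c)(2\ell+c)}=n,$$

where it equals $Pn$. No deviation is profitable.

### F.2 The Case $k>k^*$

A common fee $P\ge\ell$ earns nothing, and deviating to the fee $\ell/2$ is profitable. So let $0\le P<\ell$, and put $r=P+cn\in(0,\ell)$. Choose $d$ satisfying (4), and write $x=x(d)$.

For small $\varepsilon>0$, provider 1 offers full usage at the gross price $r$, and usage $d$ at the gross price $x(r-\varepsilon)$. The capped plan attracts the types with

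$$r-\varepsilon<\ell\theta<r+\frac{\varepsilon x}{1-x}.$$

They have mass $\mu=\varepsilon/(\ell(1-x))$, and the mass of full users falls by $x\mu$.

Let provider 2 keep $n$ full users, so that its gross price remains $r$. Provider 1 then has $n+(1-x)\mu$ subscribers and load $n+(d-x)\mu$. It posts the two gross prices minus $c$ times this load, which makes the assignment an outcome. Its revenue is

$$rn-\varepsilon x\mu-c\big(n+(1-x)\mu\big)\big(n+(d-x)\mu\big)=Pn+cn\mu(2x-1-d)+O(\mu^2).$$

By (4), this exceeds $Pn$ for small $\varepsilon$. ∎
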